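# Dual Averaging Need Not Converge on Smooth Convex Problems, but a Discounted Decentralized Variant Does

Claude

*Autonomous unpublished manuscript*

**Abstract—** On smooth convex problems, dual averaging with a constant control parameter and its accelerated form have objective errors $O(1/t)$ and $O(1/t^2)$. They underlie the decentralized methods of Liu, Shi, Li and Du. This paper shows that their iterates need not converge. Let the constraint set be a real spectraplex of order at least three, a nuclear-norm ball of matrices of size at least $2\times3$, or a group-LASSO ball with two groups of size at least two. Take any continuous, strongly convex prox-function that is differentiable inside each face. For each of these methods, under its usual stepsize condition, we construct a $C^\infty$ convex objective on which neither the iterates nor the averaged output converge. This covers lazy projected gradient descent, the matrix exponentiated gradient method, and both decentralized methods on every network. We then repair the defect by discounting the dual variable. The repaired method needs local objectives that are convex and smooth on the whole space, and independent doubly stochastic gossip with a known contraction factor. On any closed convex set where the minimum is attained, its expected error is $O(1/t^2)$, and every agent converges in mean square to the minimizer selected by the prox-function.

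**Index Terms—** Dual averaging, mirror descent, convergence of iterates, decentralized optimization, acceleration, stochastic network.

## I. INTRODUCTION

Dual averaging (DA) accumulates gradients in a dual variable and maps the sum to the constraint set through a prox-function [2]. This suits networks, since agents can agree on the dual variable by linear operations that never meet the projection [3]. For smooth objectives the control parameter can be held constant, which gives an $O(1/t)$ rate [4], and increasing weights give $O(1/t^2)$ [5], [6]. Liu, Shi, Li and Du [1] brought both ideas to networks in a fast and an accelerated decentralized method, here called FDDA and ADDA. Their theorems bound objective errors and disagreement. Agents that must act on the result also need the common decision to settle. When the minimizer is not unique, this does not follow from those bounds.

What is known depends on the type of method. For primal methods the answer is positive. The iterates of projected gradient descent and of PG-EXTRA [7] converge, and convergence for Nesterov's accelerated gradient method was recently established in [8], [9].

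For dual methods, the standard proofs assume that convergence in norm forces a Bregman-type distance to vanish [10], [11]. The failure of this assumption for the matrix entropy was noticed in [12]. Pauwels [13] proved that, for continuous Legendre functions on compact domains, the assumptions of that theory force the domain to be a polytope. These results show that a proof technique fails, but not that the iterates do. Bolte and Pauwels [14] gave a nonconvergent mirror descent sequence, using a Legendre function built for the purpose. Counterexamples are also known for the Frank–Wolfe method [15], and for follow-the-regularized-leader with a nonconvex objective [16].

To our knowledge, the following question has remained open. *If the objective is smooth and convex, the prox-function is strongly convex, and the stepsize is the usual one, do the iterates of DA converge?* We show that they need not, even on standard constraint sets. The contributions are as follows.

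- On spectraplexes, nuclear-norm balls and group-LASSO balls of the sizes in Lemma 2, convergence fails for **every** prox-function that is differentiable inside each face (Theorem 1, Corollary 1). One construction treats constant-step DA, accelerated DA, the Bregman proximal point method, FDDA and ADDA, together with any averaging of the iterates fixed in advance. The objective is convex and $C^\infty$, and it depends on the method. By contrast, constant-step DA converges on polytopes and for quadratic objectives (Proposition 1).

- We give a decentralized method that multiplies the dual variable by $t/(t+1)$ at step $t$. Under Assumptions 1 and 2, it converges in mean square to a specified minimizer and has expected error $O(1/t^2)$ (Theorem 2). This removes the $O(1/t)$ term from the bound for ADDA and covers unbounded sets and stochastic networks. The stepsize does not depend on the network, but the number of gossip rounds per step does.

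**Notation:** $\|\cdot\|$ is the Euclidean norm, and the Frobenius norm for matrix variables. $\mathbb S^N_+$ is the cone of real symmetric positive semidefinite $N\times N$ matrices. The standard basis of $\mathbb R^2$ is $\mathrm e_1,\mathrm e_2$.

## II. PROBLEM STATEMENT AND PRELIMINARIES

### A. Problem Statement

A group of $n$ agents seeks to solve
$$\min_{x\in\mathcal X} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$
where only agent $i$ knows $f_i$. The optimal value is $f^*$.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^m$ is closed and convex, and (1) has a minimizer. Each $f_i$ is convex on $\mathbb R^m$ with an $L$-Lipschitz gradient.

**Assumption 2.** In each gossip round the agents multiply their values by a random doubly stochastic matrix $P$, independently of other rounds. For a known $\eta<1$, we have $\mathbf E\|P\zeta\|^2\le\eta^2\|\zeta\|^2$ whenever $\zeta\in\mathbb R^n$ has zero sum.

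### B. Preliminaries

**Definition 1.** A *prox-function* is a continuous, 1-strongly convex function $d:\mathcal X\to\mathbb R$ with minimum value $0$, attained at $x_0$. Its conjugate and its Fenchel gap are
$$d^*(z)=\max_{x\in\mathcal X}\{\langle z,x\rangle-d(x)\},\qquad \Gamma(x,z)=d(x)+d^*(z)-\langle z,x\rangle .$$

The next lemma is standard [2], [11].

**Lemma 1.** The maximizer defining $d^*(z)$ is $\nabla d^*(z)$. The map $\nabla d^*$ is 1-Lipschitz, and $\Gamma(x,z)\ge\frac12\|x-\nabla d^*(z)\|^2$ for $x\in\mathcal X$.

**Definition 2.** An *averaging scheme* is an array $\theta_{t,s}\ge0$, $0\le s\le t$, with $\sum_s\theta_{t,s}=1$ and $\lim_{t\to\infty}\theta_{t,s}=0$ for each $s$.

Averaging schemes preserve limits. The next definition describes the obstruction to convergence: a flat face along which the curvature of $\mathcal X$ in two transverse directions varies.

**Definition 3.** Let $\mathcal X$ be compact. A set $\mathcal F=\{x\in\mathcal X:v(x)=0\}$ is an *unevenly curved face* if $v:\mathbb R^m\to\mathbb R$ is affine, and there are an affine map $u:\mathbb R^m\to\mathbb R^2$ and a continuous map $B:\mathcal X\to\mathbb S^2_+$ with the following properties.

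- **(C1)** $2\langle q,u(x)\rangle-v(x)\le q^TB(x)q$ for all $x\in\mathcal X$ and $q\in\mathbb R^2$.
- **(C2)** For all $x\in\mathcal F$ and $q\in\mathbb R^2$, there are points $x_\epsilon\in\mathcal X$ tending to $x$ as $\epsilon\downarrow0$, with
$$u(x_\epsilon)=\epsilon B(x)q+o(\epsilon),\qquad v(x_\epsilon)=\epsilon^2q^TB(x)q+o(\epsilon^2).$$
- **(C3)** $B$ is affine on $\mathcal F$ and singular on the relative boundary of $\mathcal F$. There are $x^1,x^2\in\mathcal F$ such that $B(x^i)$ is a positive multiple of $\mathrm e_i\mathrm e_i^T$.

By (C1), $v\ge0$ on $\mathcal X$ and $u=0$ on $\mathcal F$.

**Lemma 2.** Each of the following sets has an unevenly curved face, which can be chosen to avoid any given point:

1. the spectraplex $\{x\in\mathbb S^N_+:\operatorname{tr}x=1\}$ with $N\ge3$;
2. the unit nuclear-norm ball in $\mathbb R^{N_1\times N_2}$ with $N_1\ge2$ and $N_2\ge3$;
3. the group-LASSO ball $\{x:\sum_g\|x_g\|\le1\}$, where the groups partition the coordinates and at least two groups have size at least two.

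*Proof.* See Appendix A. ∎

## III. DEVELOPMENT OF ALGORITHMS

### A. Undiscounted Dual Averaging

Fix weights $a_t>0$ with $A_t=\sum_{s=1}^ta_s\to\infty$, and an averaging scheme $\theta$. Starting from $z_0=0$ and $w_0=x_0$, let
$$x_t=\sum_{s=0}^t\theta_{t,s}w_s,\qquad z_t=z_{t-1}-a_t\nabla f(x_t),\qquad w_t=\nabla d^*(z_t). \tag{2}$$
We require either $\theta_{t,t}=0$ for all $t\ge1$, or $\theta_{t,t}=1$ for all $t\ge1$. In the second case $w_t$ minimizes the strongly convex function $a_tf+d-\langle z_{t-1},\cdot\rangle$ over $\mathcal X$. In both cases, any finite number of iterates depend continuously on $\nabla f$, in the uniform norm on $\mathcal X$.

**Definition 4.** Method (2) is *$L$-stable* if $\Gamma(x^*,z_t)\le\Gamma(x^*,z_0)$ for all $t$, whenever $f$ is convex with an $L$-Lipschitz gradient and $x^*$ minimizes $f$ over $\mathcal X$.

**Lemma 3.** The following methods are $L$-stable.

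1. *Constant-step DA:* $x_t=w_{t-1}$ and $a_t=a\le1/L$.
2. *Accelerated DA:* $La_t^2\le A_t$ and, with $\alpha_t=a_t/A_t$ and $y_0=x_0$,
$$x_t=(1-\alpha_t)y_{t-1}+\alpha_tw_{t-1},\qquad y_t=(1-\alpha_t)y_{t-1}+\alpha_tw_t .$$
3. *The Bregman proximal point method:* $x_t=w_t$.

*Proof.* See Appendix B. ∎

For a Euclidean prox-function, the first method is lazy projected gradient descent. For the von Neumann entropy it coincides with mirror descent, and is the matrix exponentiated gradient method [17].

### B. Discounted Decentralized Dual Averaging

Boldface denotes the collection of all agents' vectors. Let $\mathrm{Mix}$ denote $J=\lceil\ln10/(1-\eta)\rceil$ new gossip rounds. It preserves the mean, and it multiplies the root-mean-square disagreement by at most $\eta^J\le1/10$.

**Algorithm 1** (Discounted decentralized dual averaging).
Set $a=1/(12L)$ and $\alpha_t=3/(t+2)$. Initialize $y_{i,0}=w_{i,0}=x_0$ and $s_{i,0}=p_{i,0}=g_{i,0}=0$. For $t=1,2,\dots$, compute
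$$\begin{aligned}
x_{i,t}&=(1-\alpha_t)y_{i,t-1}+\alpha_tw_{i,t-1}, & g_{i,t}&=\nabla f_i(x_{i,t}),\\
\mathbf s_t&=\mathrm{Mix}(\mathbf s_{t-1}+\mathbf g_t-\mathbf g_{t-1}), & \mathbf p_t&=\mathrm{Mix}\big(\tfrac{t}{t+1}\mathbf p_{t-1}-at\,\mathbf s_t\big),\\
w_{i,t}&=\nabla d^*(p_{i,t}), & \mathbf y_t&=\mathrm{Mix}\big((1-\alpha_t)\mathbf y_{t-1}+\alpha_t\mathbf w_t\big).
\end{aligned}$$

A step costs each agent one gradient, one prox-mapping and $3J$ rounds with one vector per message.

### C. Comparison with Existing Algorithms

If all $f_i$ are equal, all agents in FDDA or ADDA hold the same variables and gossip has no effect. FDDA then becomes constant-step DA. ADDA becomes accelerated DA with $a_t=a(t+1)$, $t\ge1$. The stepsize conditions in [1] imply $a\le1/L$ and $a\le1/(2L)$, respectively, so Lemma 3 applies to both.

Algorithm 1 takes the two-level dual tracking from FDDA and the primal mixing from ADDA. Its discount is a dual form of Halpern anchoring [18] and of vanishing Tikhonov regularization, which was combined with inertia in [19]. It can also be read as the growing prox-coefficient of [2], paired with faster-growing weights so that no rate is lost. Our treatment of tracking errors uses an idea from accelerated gradient tracking [20], which attains $O(1/t^2)$ without constraints. The point of Theorem 2 is to have this order together with constraints and convergent iterates.

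## IV. CONVERGENCE ANALYSIS

### A. Preliminaries and Supporting Lemmas

This subsection and Theorem 1 use the following setting.

**Assumption 3.** The set $\mathcal X$ is compact and convex, and has an unevenly curved face $\mathcal F$ with $x_0\notin\mathcal F$. The restriction of $d$ to $\mathcal F$ is differentiable on the relative interior of $\mathcal F$.

Place the origin in $\mathcal F$, so that $u$ and $v$ are linear. For $h\in\mathbb R^2$, a unit vector $\nu\in\mathbb R^2$, and $\lambda,R\in\mathbb R$, define
$$\langle z(h,\lambda),x\rangle=2\langle h,u(x)\rangle-\lambda v(x),\qquad \ell_{\nu,R}(x)=2\langle\nu,u(x)\rangle-Rv(x).$$
All these functionals vanish on $\mathcal F$. Nevertheless, the direction of a large $h$ selects a point of $\mathcal F$. To describe that point, set
$$\Phi(q)=\max_{x\in\mathcal F}\{q^TB(x)q-d(x)\}.$$
The maximizer is unique by strong concavity. The function $s\mapsto\Phi(\sqrt s\,\nu)$ is convex. It is negative at $0$ because $x_0\notin\mathcal F$, and it tends to infinity by (C3). Hence there is exactly one $r(\nu)>0$ with $\Phi(r(\nu)\nu)=0$. Let $\chi(\nu)\in\mathcal F$ be the corresponding maximizer. By uniqueness, $r$ and $\chi$ are continuous. Moreover,
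$$r(\nu)^2\,\nu^TB(\chi(\nu))\nu=d(\chi(\nu))>0. \tag{3}$$

**Lemma 4.** The map $\chi$ is not constant. Let $z^k=z(h^k,\lambda^k)$ satisfy $\|h^k\|\to\infty$, $h^k/\|h^k\|\to\nu$ and $d^*(z^k)\to0$, and let $w^k=\nabla d^*(z^k)$. Then $\lambda^k\to\infty$ and
$$w^k\to\chi(\nu),\qquad \sqrt{\lambda^k}\,u(w^k)\to r(\nu)B(\chi(\nu))\nu,\qquad \lambda^kv(w^k)\to d(\chi(\nu)).$$

*Proof.* See Appendix C. ∎

**Lemma 5.** There is a closed arc $S$ of the unit circle, with endpoints $\nu^0,\nu^1$, such that $\langle\nu,\nu'\rangle\ge\frac12$ on $S$ and $\gamma:=\frac13\|\chi(\nu^0)-\chi(\nu^1)\|>0$. There are also constants $\delta\in(0,1]$ and $\kappa>0$ such that the following hold, with $z=z(h,\lambda)$ and $w=\nabla d^*(z)$.

**(a)** For each $R$ there are $\tilde x_R\in\mathcal X$ and $c_R>0$ with $\ell_{\nu,R'}(\tilde x_R)\ge c_R$ for all $\nu\in S$ and $R'\le R$.

**(b)** For each $R$ there is $H(R)>0$ with this property. If $\|h\|\ge H(R)$, $h/\|h\|\in S$ and $-\delta\le d^*(z)\le0$, then $\lambda>0$ and
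$$\|w-\chi(h/\|h\|)\|\le\gamma,\qquad \ell_{\nu,R'}(w)\ge\kappa/\sqrt\lambda\quad\text{for all }\nu\in S,\ R'\le R .$$

**(c)** Fix $R_0<0$. For each $H$ there is $\bar R(H)$ with this property. If $\lambda\ge2R_0\|h\|$, $d^*(z)\ge-\delta$, and $\ell_{\nu,R}(w)\ge-1$ for some $\nu\in S$ and $R\ge\bar R(H)$, then $\|h\|\ge H$.

*Proof.* See Appendix D. ∎

### B. Nonconvergence of Undiscounted Dual Averaging

**Theorem 1.** Let Assumption 3 hold. Fix $L>0$, an $L$-stable method (2), and a second averaging scheme, which turns $\{w_t\}$ into an output sequence $\{y_t\}$. Then there is a convex $C^\infty$ function $f:\mathbb R^m\to\mathbb R$ with an $L$-Lipschitz gradient for which none of $\{w_t\}$, $\{x_t\}$, $\{y_t\}$ converges.

The objective will penalize violations of a sequence of half-spaces $\{\ell_j\ge0\}$, with weights so unequal that the method meets them one at a time. Consecutive half-spaces are close, so $d^*(z_t)$ barely decreases. A similar use of many small rotations appears in Hundal's example for alternating projections [21]. The dual variable is thereby driven to infinity near a level set of $d^*$, and its direction can be swung back and forth.

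*Proof.*

**Step 1: the half-spaces.** Since $v(x_0)>0$, we can fix $R_0<0$ with $\ell_{\nu^0,R_0}(x_0)\ge0$. Put
$$K(R)=1+\big(1+\max_{\mathcal X}d\big)/c_R,\qquad \nu^k=\nu^{k\bmod2},\qquad b_0=R_0 .$$
For $k\ge1$ choose successively
$$b_k'>\max\{0,\ b_{k-1},\ \bar R(H(b_{k-1}))\},\qquad M_k=K(b_k'+1)+1,\qquad b_k>\max\{b_k'+1,\ \bar R(kM_k)\}.$$

*Phase $k$* is the following path in $S\times\mathbb R$. It first moves $\nu$ from $\nu^{k-1}$ to $\nu^k$ with $R=b_{k-1}$. It then raises $R$ to $b_k$ with $\nu=\nu^k$.

Subdivide each phase by finitely many points, including $(\nu^k,b_{k-1})$, $(\nu^k,b_k')$ and $(\nu^k,b_k)$. List all points in order as $(\nu_j,R_j)$, $j\ge0$, starting from $(\nu^0,R_0)$. Each endpoint $(\nu^k,b_k)$ is counted in phase $k$. Write $\ell_j=\ell_{\nu_j,R_j}$. Make the subdivision so fine that, for $j\ge1$ in phase $k$,
$$R_j-R_{j-1}\le1,\qquad \max_{\mathcal X}|\ell_j-\ell_{j-1}|\le\sigma_j:=\frac{2^{-k-2}\delta}{K(b_k)} .$$
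Finally, let $\Lambda_k=b_kK(b_k)+1$. For $j$ in phase $k$, fix $\omega_j\in(0,1)$ such that
$$(1-\omega_j)\frac{\kappa}{\sqrt{\Lambda_k}}\ \ge\ \omega_j\max\{|\ell_i(x)|:x\in\mathcal X,\ R_i\le b_{k-1}\}. \tag{4}$$

**Step 2: the objective.** Let $\varphi$ be a convex $C^\infty$ function on $\mathbb R$ with $\varphi=0$ on $(-\infty,0]$, $\varphi'>0$ on $(0,\infty)$, and $\varphi'=1$ on $[1,\infty)$. Define
$$f^j=\sum_{i=1}^j\varepsilon_i\varphi(-\ell_i),\qquad f=\sum_{i=1}^\infty\varepsilon_i\varphi(-\ell_i).$$
We take $\varepsilon_i>0$ so small that the derivatives of the $i$th term of orders $1,\dots,i+1$ have norm at most $2^{-i}L$ everywhere. Then $f^j$ and $f$ are convex and $C^\infty$, with $L$-Lipschitz gradients. They are nonnegative and vanish on $\mathcal F$.

For any of these objectives, the method produces $z_t=z(h_t,\lambda_t)$, where
$$h_t=\sum_i\mu_i(t)\nu_i,\qquad \lambda_t=\sum_i\mu_i(t)R_i,\qquad \mu_i(t)=\varepsilon_i\sum_{s=1}^ta_s\varphi'(-\ell_i(x_s)).$$
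Each $\mu_i(t)$ is nonnegative and nondecreasing in $t$. Put $\mu(t)=\sum_i\mu_i(t)$. Since $\langle\nu,\nu'\rangle\ge\frac12$ on $S$, the norm $\|h_t\|$ is nondecreasing and $\mu(t)\le2\|h_t\|$. Hence $\lambda_t\ge2R_0\|h_t\|$. The direction of a nonzero $h_t$ lies in $S$. Stability, applied with $x^*=0$, gives
$$d^*(z_t)\le0\quad\text{for all }t. \tag{5}$$

Consider the run on $f^j$. By (5) and Lemma 5(a),
$$c_{R_j}\,\mu(t)\le\langle z_t,\tilde x_{R_j}\rangle\le\max_{\mathcal X}d .$$
So every $\mu_i(t)$ converges. Therefore $z_t$ converges, and $w_t$, $x_t$, $y_t$ have a common limit $\bar w$. Since $\sum_ta_t=\infty$ and $\mu_i$ is bounded, $\ell_i(\bar w)\ge0$ for $1\le i\le j$.

We now choose the weights $\varepsilon_j$ and times $0=T_0<T_1<\cdots$ so that the run on $f$ satisfies, for all $j\ge1$:

- **(P1)** $\ell_i(w_{T_j})>-\sigma_{j+1}$ for $1\le i\le j$, and $\|x_{T_j}-w_{T_j}\|+\|y_{T_j}-w_{T_j}\|<1/j$;
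- **(P2)** $\sum_{s<T_{j-1}}\theta_{t,s}\le\omega_j$ for all $t\ge T_j$;
- **(P3)** $\sum_{i>j}\mu_i(T_j)\big(1+|R_i|+\max_{\mathcal X}|\ell_i|\big)\le2^{-j-2}\delta$.

Suppose $\varepsilon_1,\dots,\varepsilon_j$ and $T_{j-1}$ are fixed. Choose $T_j$ so large that (P2) holds and that (P1) holds for the run on $f^j$. The inequalities in (P1) are strict and involve finitely many steps. They therefore persist for $f$ if $\sup\|\nabla f-\nabla f^j\|$ is small enough. Also $\mu_i(T_j)\le\varepsilon_iA_{T_j}$. Thus (P1) and (P3) are ensured by a positive upper bound on each $\varepsilon_i$ with $i>j$. Each $\varepsilon_i$ receives only finitely many bounds, so the induction can be completed.

From now on we consider only the run on $f$. By (5), Lemma 5(a) and (P3),
$$\mu(T_j)\le K(R)\quad\text{whenever }R_j\le R. \tag{6}$$

**Step 3: $d^*(z_t)$ stays above $-\delta$.** By (P1) and the fineness of the subdivision,
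$$\ell_i(w_{T_{j-1}})\ge-2\sigma_j\quad\text{for }1\le i\le j.$$
For $j=1$ this uses $\ell_0(x_0)\ge0$. Let $T_{j-1}\le t\le T_j$. Convexity of $d^*$ and (P3) give
$$\begin{aligned}
d^*(z_t)-d^*(z_{T_{j-1}})&\ge\sum_i\big(\mu_i(t)-\mu_i(T_{j-1})\big)\,\ell_i(w_{T_{j-1}})\\
&\ge-2\sigma_j\big(\mu(T_j)-\mu(T_{j-1})\big)-2^{-j-2}\delta .
\end{aligned}$$
By (6), the quantities $2\sigma_j(\mu(T_j)-\mu(T_{j-1}))$ add up to at most $2^{-k-1}\delta$ over phase $k$. Since $d^*(z_0)=0$, we obtain
$$-\delta\le d^*(z_t)\le0\quad\text{for all }t. \tag{7}$$

**Step 4: the direction of $h_t$ oscillates.** Fix $k\ge1$. Let $j'<j''$ be the indices of $(\nu^k,b_k')$ and $(\nu^k,b_k)$. Call an index $i$ *old* if $R_i\le b_{k-1}$. By (P1), (7) and Lemma 5(c),
$$\|h_{T_{j'}}\|\ge H(b_{k-1}),\qquad \|h_{T_{j''}}\|\ge kM_k. \tag{8}$$

For $T_{j'}\le s\le T_{j''}$, we have $\|h_s\|\ge H(b_{k-1})$ by monotonicity, and $\lambda_s\le\Lambda_k$ by (6) and (P3). Lemma 5(b) then gives $\ell_i(w_s)\ge\kappa/\sqrt{\Lambda_k}$ for every old $i$. Using (P2) for the index $j'+1$, together with (4), we get
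$$\ell_i(x_t)\ge0\quad\text{for every old }i\text{ and }T_{j'+1}\le t\le T_{j''}.$$
So the old coefficients $\mu_i$ do not change during this interval. By (6), their sum is at most $K(b_k'+1)$.

The coefficients with $i>j''$ sum to at most $1$ at time $T_{j''}$, by (P3). Every remaining index has $\nu_i=\nu^k$. Hence $h_{T_{j''}}$ is within $M_k$ of a nonnegative multiple of $\nu^k$. Write $t_k=T_{j''}$. By (8),
$$h_{t_k}/\|h_{t_k}\|-\nu^k\to0 .$$
Lemma 5(b) and the continuity of $\chi$ now yield
$$\limsup_{k\to\infty}\|w_{t_k}-\chi(\nu^k)\|\le\gamma .$$
By (P1), the same holds for $x_{t_k}$ and $y_{t_k}$. The points $\chi(\nu^k)$ alternate between two values at distance $3\gamma$, so none of the three sequences converges. ∎

**Corollary 1.** Let $\mathcal X$ be one of the sets in Lemma 2. Let $d$ be any prox-function whose restriction to each face is differentiable on the relative interior of that face. For each method in Lemma 3 and each fixed averaging scheme, there is a convex $C^\infty$ objective with an $L$-Lipschitz gradient on which neither the iterates nor their averages converge. The same holds for every agent in FDDA and ADDA, on every network, under the stepsize conditions of [1].

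*Proof.* Lemma 2 provides a face that avoids $x_0$, and Lemma 3 gives stability. Apply Theorem 1. For FDDA and ADDA take $f_i=f$ for all $i$, as in Section III-C. ∎

This does not conflict with the known bounds on objective values, since the iterates oscillate among near-minimizers. The next result shows that both the set and the objective matter. Its polytope case is essentially known [10], [11], [13].

**Proposition 1.** Let Assumption 1 hold with $\mathcal X$ compact. If $\mathcal X$ is a polytope, or if $f$ is quadratic, then constant-step DA with $a\le1/L$ converges to a minimizer.

*Proof.* See Appendix E. ∎

**Remark 1.** Constant-step DA therefore converges for all smooth convex losses on the $\ell_1$-ball used in the experiments of [1]. Grouping four coordinates into two pairs is enough to destroy this property.

### C. Convergence Analysis for Algorithm 1

Let $x^\dagger$ be the unique minimizer of $d$ over the solution set of (1), and let
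$$\pi^2=\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2 .$$
In this subsection $a_t=at(t+1)$ and $A_t=at(t+1)(t+2)/3$. Then
$$\alpha_t=a_t/A_t,\qquad \tfrac L2A_t\alpha_t^2\le t/8. \tag{9}$$

A bar denotes the mean over agents. Put $\mathrm{dev}(\mathbf p)^2=\frac1n\sum_i\mathbf E\|p_i-\bar p\|^2$ and
$$e_t=\mathrm{dev}(\mathbf p_t),\quad c_t=\frac{\mathrm{dev}(\mathbf y_t)}{\alpha_t},\quad \xi_t=\frac{\mathrm{dev}(\mathbf x_t)}{\alpha_t},\quad \Delta_t^2=\mathbf E\|\bar w_t-\bar w_{t-1}\|^2 .$$
These quantities are finite, because the iterates at any fixed step are bounded. The affine function
$$l_t(x)=\frac1n\sum_i\big(f_i(x_{i,t})+\langle g_{i,t},x-x_{i,t}\rangle\big)$$
lies below $f$. Set $D_t=\mathbf E[f(\bar y_{t-1})-l_t(\bar y_{t-1})]\ge0$. For a fixed horizon $T$, write $\mathcal N(e)^2=\sum_{t=1}^Tte_t^2$, and likewise for other sequences. Finally, let
$$Q=\tfrac18\mathcal N(\Delta)^2+\sum_{t=1}^TA_{t-1}D_t .$$

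**Lemma 6.** Under Assumptions 1 and 2,
$$\mathcal N(c)\le\tfrac18\mathcal N(e),\qquad \mathcal N(\xi)\le2\mathcal N(e),\qquad \mathcal N(e)\le\tfrac1{55}\big(a\pi+2\sqrt Q\big).$$

*Proof.* See Appendix F. ∎

**Theorem 2.** Under Assumptions 1 and 2, for any prox-function and all $T\ge1$, Algorithm 1 satisfies
$$\frac1n\sum_{i=1}^n\mathbf E f(y_{i,T})-f^*\le\frac{36L\,d(x^\dagger)}{T^2}+\frac{\pi^2}{4LT^3}. \tag{10}$$
Moreover, $w_{i,T}$, $x_{i,T}$ and $y_{i,T}$ converge to $x^\dagger$ in mean square for every agent $i$. On a deterministic network this is ordinary convergence.

*Proof.* Mixing preserves means, so $\bar s_t=\bar g_t$ and
$$(t+1)\bar p_t=t\bar p_{t-1}-a_t\bar g_t .$$
Let $\hat w_t=\nabla d^*(\bar p_t)$ and $G_t=(t+1)\,\mathbf E\,\Gamma(x^\dagger,\bar p_t)$. By Lemma 1, for every $i$,
$$\begin{aligned}
d^*(\bar p_t)&\le\langle\bar p_t,w_{i,t}\rangle-d(w_{i,t})+\tfrac12\|p_{i,t}-\bar p_t\|^2,\\
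d^*(\bar p_{t-1})&\ge\langle\bar p_{t-1},w_{i,t}\rangle-d(w_{i,t})+\tfrac12\|w_{i,t}-\hat w_{t-1}\|^2 .
\end{aligned}$$
Lemma 1 also gives $\mathbf E\|\bar w_t-\hat w_t\|^2\le e_t^2$, and hence $\mathbf E\|\bar w_t-\hat w_{t-1}\|^2\ge\frac12\Delta_t^2-e_{t-1}^2$. Multiply the two displayed inequalities by $t+1$ and $t$, subtract, and average over $i$. Jensen's inequality yields
$$G_t-G_{t-1}\le\mathbf E\big[-a_t\langle\bar g_t,\bar w_t-x^\dagger\rangle+d(x^\dagger)-d(\bar w_t)\big]+\tfrac{t+1}2e_t^2+\tfrac t2e_{t-1}^2-\tfrac t4\Delta_t^2. \tag{11}$$

Next, $\bar y_t-\bar x_t=\alpha_t(\bar w_t-\bar w_{t-1})$, so
$$\frac1n\sum_i\mathbf E\|\bar y_t-x_{i,t}\|^2=\alpha_t^2(\Delta_t^2+\xi_t^2). \tag{12}$$
By smoothness, $\mathbf E[f(\bar y_t)-l_t(\bar y_t)]$ is at most $L/2$ times this quantity. Also $A_tl_t(\bar y_t)=A_{t-1}l_t(\bar y_{t-1})+a_tl_t(\bar w_t)$ and $l_t(x^\dagger)\le f^*$. With $E_t=\mathbf Ef(\bar y_t)-f^*$, it follows from (9) that
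$$A_tE_t-A_{t-1}E_{t-1}\le a_t\mathbf E\langle\bar g_t,\bar w_t-x^\dagger\rangle-A_{t-1}D_t+\tfrac t8(\Delta_t^2+\xi_t^2). \tag{13}$$

Let $E_T'$ be the left side of (10). Convexity, smoothness and (9) give $0\le E_T\le E_T'$ and $A_TE_T'\le A_TE_T+Tc_T^2/8$. By Lemma 6,
$$2\mathcal N(e)^2+\tfrac18\mathcal N(\xi)^2+\tfrac18\mathcal N(c)^2\le3\mathcal N(e)^2\le a^2\pi^2+\tfrac12Q .$$
Add (11) and (13) and sum over $t\le T$. Since $G_0=d(x^\dagger)$ and $e_0=0$, we obtain
$$A_TE_T'+G_T+\tfrac12Q\ \le\ C_T:=d(x^\dagger)+a^2\pi^2+\sum_{t=1}^T\mathbf E\big[d(x^\dagger)-d(\bar w_t)\big]. \tag{14}$$
As $d\ge0$, we have $C_T\le(T+1)d(x^\dagger)+a^2\pi^2$. Dividing by $A_T$ proves (10).

We now show that $C_T=o(T)$. For $\epsilon>0$, the set $\{x\in\mathcal X:d(x)\le d(x^\dagger)-\epsilon\}$ is compact and contains no minimizer of $f$. Hence there is a finite $M_\epsilon\ge0$ with
$$d(x^\dagger)-d(x)\le\epsilon+M_\epsilon\big(f(x)-f^*\big)\quad\text{on }\mathcal X. \tag{15}$$
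From $3\bar w_t=(t+2)\bar y_t-(t-1)\bar y_{t-1}$ we get
$$m_T:=\frac1T\sum_{t=1}^T\bar w_t=\frac13\bar y_T+\frac2{3T}\sum_{t=1}^T\bar y_t .$$
This is a convex combination, so $\mathbf Ef(m_T)\to f^*$ by (10). Jensen's inequality for $d$ and (15) at $m_T$ give $\limsup_TC_T/T\le\epsilon$. Since $C_T\ge0$ and $\epsilon$ is arbitrary, $C_T=o(T)$.

By (14), $G_T=o(T)$ and $Q=o(T)$. The first relation and Lemma 1 give $\mathbf E\|\hat w_T-x^\dagger\|^2\to0$. The second relation and Lemma 6 give $e_T\to0$ and $c_T\to0$. Thus $w_{i,T}\to x^\dagger$ in mean square. The same follows for $\bar y_T=\sum_{t\le T}a_t\bar w_t/A_T$, then for $y_{i,T}$, and then for $x_{i,T}$. ∎

**Remark 2.** Classical centralized DA with a vanishing control parameter also converges. Let $w_t=\nabla d^*(z_t/\beta_t)$ with $z_t=-\sum_{s<t}\nabla f(w_s)$ and $\beta_t=L\sqrt{t+1}$. The computation behind (11), together with smoothness, shows that $G_t=\beta_t\Gamma(x^\dagger,z_t/\beta_t)$ obeys
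$$G_t-G_{t-1}\le-(f(w_t)-f^*)+(\beta_t-\beta_{t-1})\big(d(x^\dagger)-d(w_t)\big).$$
Since $\beta_t-\beta_{t-1}\to0$, (15) bounds the right side by $\epsilon(\beta_t-\beta_{t-1})$ for large $t$. Hence $G_t/\beta_t\to0$ and $w_t\to x^\dagger$. It is the passage to a constant control parameter, made to gain speed, that loses convergence of the iterates.

## V. EXAMPLE

The times $T_j$ in Theorem 1 are not explicit, so we give a closed-form illustration instead of a simulation. Take the $3\times3$ spectraplex with $d(x)=\operatorname{tr}(x\ln x)+\ln3$. Constant-step DA is
$$w_t=\frac{\exp(\ln w_{t-1}-a\nabla f(w_{t-1}))}{\operatorname{tr}\exp(\ln w_{t-1}-a\nabla f(w_{t-1}))},\qquad w_0=I/3 .$$
The face $\mathcal F$ consists of the matrices supported on the leading $2\times2$ block, and
$$\Phi(q)=\ln\frac{1+e^{\|q\|^2}}3,\qquad r(\nu)^2=\ln2,\qquad \chi(\nu)=\frac13\begin{bmatrix}I+\nu\nu^T&0\\0&0\end{bmatrix}.$$
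Here $B(\chi(\nu))\nu=\frac23\nu$, so the proof of Lemma 5 works for any arc of $60^\circ$. It also works with any smaller positive $\gamma$. For a suitable smooth convex $f$, the iterates therefore return infinitely often to prescribed neighborhoods of two density matrices at distance $1/\sqrt6$.

## VI. CONCLUSION

On the three families of sets in Lemma 2, no prox-function that is differentiable inside faces makes a stable undiscounted DA method convergent for all smooth convex objectives. Acceleration, averaging and gossip do not remove the obstruction. Discounting the dual variable does, and it is compatible with an $O(1/t^2)$ rate over stochastic networks. The objectives constructed here are not analytic. Whether the failure can occur for analytic or semialgebraic objectives on these sets remains open.

## APPENDIX A: PROOF OF LEMMA 2

*1) Spectraplex.* Let $B(x)$ be the leading $2\times2$ block, $u=(x_{13},x_{23})$, and $v=1-x_{11}-x_{22}$. Then $v\ge x_{33}$, and (C1) holds because the leading $3\times3$ block is positive semidefinite. The face is a copy of the $2\times2$ spectraplex, which gives (C3). For (C2), let $Z$ be the $N\times2$ matrix whose rows are $\mathrm e_1^T$, $\mathrm e_2^T$, $\epsilon q^T$, followed by zeros. Take $x_\epsilon=ZB(x)Z^T/(1+\epsilon^2q^TB(x)q)$.

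*2) Nuclear-norm ball.* Let $Y$ be the leading $2\times3$ block of $x$, and $M=(YY^T)^{1/2}$. Then $\operatorname{tr}M\le1$. Write $Y=M[W\ \ \psi]$ with $WW^T+\psi\psi^T=I$. Put $u=(x_{13},x_{23})=M\psi$, $v=1-x_{11}-x_{22}=1-\operatorname{tr}(MW)$, and $B=2M$. Since
$$W+W^T\preceq I+WW^T=2I-\psi\psi^T,$$
we have $v\ge\frac12\psi^TM\psi$. Then (C1) follows from $(q-\psi/2)^TM(q-\psi/2)\ge0$.

By the singular value decomposition, $v(x)=0$ exactly when $x$ is a positive semidefinite $2\times2$ block of trace one, padded with zeros. This gives (C3). For (C2), take $\psi=2\epsilon q$ and pad $M[(I-\psi\psi^T)^{1/2}\ \ \psi]$ with zeros.

*3) Group-LASSO ball.* For two groups $g=1,2$ of size at least two, let $(s_g,u_g)$ be the first two coordinates of $x_g$, and let $\rho_g=(s_g^2+u_g^2)^{1/2}$. Put $u=(u_1,u_2)$, $v=1-s_1-s_2$, and $B=\operatorname{diag}(\rho_g+s_g)$. Then $v\ge\sum_g(\rho_g-s_g)$. Since $u_g^2=(\rho_g+s_g)(\rho_g-s_g)$,
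$$2q_gu_g\le q_g^2(\rho_g+s_g)+(\rho_g-s_g),$$
which proves (C1). The face is the segment on which $s_1,s_2\ge0$, $s_1+s_2=1$ and all other coordinates vanish. There $B=\operatorname{diag}(2s_1,2s_2)$, so (C3) holds. For (C2), replace $(s_g,0)$ by $s_g(\cos2\epsilon q_g,\ \sin2\epsilon q_g)$.

In case 1, a given point is avoided by permuting indices so that its third diagonal entry is positive. In cases 2 and 3, the faces $\mathcal F$ and $-\mathcal F$ are disjoint, so one of them avoids it.

## APPENDIX B: PROOF OF LEMMA 3

Write $\Gamma_t=\Gamma(x^*,z_t)$. The definitions and Lemma 1 give
$$\begin{aligned}
\Gamma_t-\Gamma_{t-1}&=-a_t\langle\nabla f(x_t),w_t-x^*\rangle-\Gamma(w_t,z_{t-1})\\
&\le-a_t\langle\nabla f(x_t),w_t-x^*\rangle-\tfrac12\|w_t-w_{t-1}\|^2 .
\end{aligned}$$
For the proximal point method the right side is nonpositive by convexity. For constant-step DA, smoothness and convexity give
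$$\Gamma_t-\Gamma_{t-1}\le-a\big(f(w_t)-f^*\big). \tag{16}$$
For accelerated DA they give
$$A_t(f(y_t)-f^*)\le A_{t-1}(f(y_{t-1})-f^*)+a_t\langle\nabla f(x_t),w_t-x^*\rangle+\frac{La_t^2}{2A_t}\|w_t-w_{t-1}\|^2 .$$
Hence $\Gamma_t+A_t(f(y_t)-f^*)$ is nonincreasing, and $A_0=0$. This method has the form (2) because $y_t=\sum_{s=1}^ta_sw_s/A_t$.

## APPENDIX C: PROOF OF LEMMA 4

Suppose $\chi\equiv\bar x$. By (3), $B(\bar x)$ is positive definite, so $\bar x$ lies in the relative interior of $\mathcal F$. By first-order optimality, the derivative of $d$ at $\bar x$ along $x^1-x^2$ equals
$$r(\nu)^2\,\nu^T\big(B(x^1)-B(x^2)\big)\nu$$
for every $\nu$. This number is positive for $\nu=\mathrm e_1$ and negative for $\nu=\mathrm e_2$, a contradiction.

For the second assertion let $x^\circ=(x^1+x^2)/2$, so that $B(x^\circ)$ is invertible. By (C2) at $x^\circ$ with $q=B(x^\circ)^{-1}\nu$, some $\tilde x\in\mathcal X$ has $\langle\nu,u(\tilde x)\rangle>0$, and hence $v(\tilde x)>0$. The inequality
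$$d^*(z^k)\ge2\langle h^k,u(\tilde x)\rangle-\lambda^kv(\tilde x)-d(\tilde x) \tag{17}$$
forces $\lambda^k\to\infty$. This step uses only an upper bound on $d^*(z^k)$.

Put $q^k=h^k/\sqrt{\lambda^k}$. For fixed $x\in\mathcal F$ and $q'\in\mathbb R^2$, property (C2) with $\epsilon=1/\sqrt{\lambda^k}$ gives
$$d^*(z^k)\ge2\langle q^k,B(x)q'+o(1)\rangle-q'^TB(x)q'-d(x)-o(1).$$
Taking $x=x^\circ$ and $q'=B(x^\circ)^{-1}\nu$ shows that $q^k$ is bounded. Pass to any subsequence along which $q^k\to q$ and $w^k\to\bar w$. Taking $q'=q$ and maximizing over $x$ gives $\Phi(q)\le0$.

Let $U^k=\sqrt{\lambda^k}\,u(w^k)$, $V^k=\lambda^kv(w^k)$ and $B^k=B(w^k)$. Then
$$d^*(z^k)=2\langle q^k,U^k\rangle-V^k-d(w^k).$$
Hence $V^k=O(\sqrt{\lambda^k})$, so $v(w^k)\to0$ and $\bar w\in\mathcal F$. By (C1), the matrix
$$\begin{bmatrix}B^k&U^k\\(U^k)^T&V^k\end{bmatrix}$$
is positive semidefinite. Its quadratic form at $(q^k,-1)$ is
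$$0\le\Xi^k=(q^k)^TB^kq^k-d(w^k)-d^*(z^k)\ \longrightarrow\ q^TB(\bar w)q-d(\bar w)\le\Phi(q)\le0 .$$
Therefore $\Xi^k\to0$ and $\Phi(q)=0$. It follows that $q=r(\nu)\nu$ and $\bar w=\chi(\nu)$.

The Cauchy–Schwarz inequality for this matrix gives $\|B^kq^k-U^k\|^2\le\Xi^k\operatorname{tr}B^k$. So $U^k\to B(\bar w)q$. Then $V^k\to q^TB(\bar w)q$, which equals $d(\chi(\nu))$ by (3). The limits do not depend on the subsequence.

## APPENDIX D: PROOF OF LEMMA 5

The continuous function $(\nu,\nu')\mapsto r(\nu)\langle\nu',B(\chi(\nu))\nu\rangle$ is positive on the diagonal by (3). It is therefore positive on $S\times S$ for every sufficiently short arc $S$. Since $\chi$ is not constant, some such arc of at most $60^\circ$ has $\chi(\nu^0)\ne\chi(\nu^1)$. Fix it, and let $2\kappa$ be the minimum of the function on $S\times S$.

*(a)* By (C2) at $x^\circ$, there are points with $u=\epsilon\nu^0+o(\epsilon)$ and $0\le v=O(\epsilon^2)$. At these points $\ell_{\nu,R'}\ge\epsilon-o(\epsilon)$, uniformly over $\nu\in S$ and $R'\le R$. Take $\epsilon$ small.

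*(b)* We claim that there are $H_0$ and $0<\delta<\min\{1,\min_{\mathcal F}d\}$ such that the conditions $\|h\|\ge H_0$, $h/\|h\|\in S$ and $-\delta\le d^*(z)\le0$ imply $\lambda>0$ and
$$\|w-\chi(h/\|h\|)\|\le\gamma,\qquad \min_{\nu\in S}\sqrt\lambda\,\langle\nu,u(w)\rangle\ge\kappa,\qquad \lambda v(w)\le\bar V:=1+\max_{\mathcal X}d .$$
Otherwise, counterexamples with $H_0\to\infty$ and $\delta\to0$ would have a subsequence contradicting Lemma 4. Under these conditions, for $\nu\in S$ and $R'\le R$,
$$\sqrt\lambda\,\ell_{\nu,R'}(w)\ge2\kappa-|R|\bar V/\sqrt\lambda .$$
By (17) and compactness of $S$, we have $\lambda\to\infty$ uniformly as $\|h\|\to\infty$. So the right side is at least $\kappa$ once $\|h\|\ge H(R)$, for a suitable $H(R)\ge H_0$.

*(c)* Otherwise there is a sequence of instances with $R\to\infty$ and $\|h\|<H$. Along it, $v(w)\le(1+2\|u(w)\|)/R\to0$. Thus $w$ approaches $\mathcal F$ and $u(w)\to0$. But
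$$-\delta\le d^*(z)\le2H\|u(w)\|+2|R_0|Hv(w)-d(w),$$
and the upper limit of the right side is at most $-\min_{\mathcal F}d<-\delta$.

## APPENDIX E: PROOF OF PROPOSITION 1

Let $\epsilon_t=f(w_t)-f^*$. By (16), $\sum_t\epsilon_t<\infty$. Choose a subsequence along which $t\epsilon_t\to0$ and $w_t$ tends to a point $x^*$, which is then a minimizer. The sequence
$$\Gamma(x^*,z_t)=\langle z_t,w_t-x^*\rangle+d(x^*)-d(w_t)$$
is nonincreasing by (16). By Lemma 1, it suffices to show that $\limsup\langle z_t,w_t-x^*\rangle\le0$ along the subsequence.

If $\mathcal X$ is a polytope, then $2w_t-x^*\in\mathcal X$ once $w_t$ is close to $x^*$. Optimality of $w_t$ gives
$$\langle z_t,w_t-x^*\rangle\le d(2w_t-x^*)-d(w_t)\to0 .$$

If $f$ is quadratic with Hessian $\Sigma$, then $\langle\nabla f(x^*),w_t-x^*\rangle\ge0$ and $(w_t-x^*)^T\Sigma(w_t-x^*)\le2\epsilon_t$. By the Cauchy–Schwarz inequality,
$$\langle z_t,w_t-x^*\rangle\le2a\sum_{s<t}\sqrt{\epsilon_s\epsilon_t}\le2a\Big(t\epsilon_t\sum_s\epsilon_s\Big)^{1/2}\to0 .$$

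## APPENDIX F: PROOF OF LEMMA 6

Let $\varsigma_t=at\,\mathrm{dev}(\mathbf s_t)$. Put $\tau_1=a\pi$, and for $t\ge2$ put
$$\tau_t=at\Big(\frac1n\sum_i\mathbf E\|g_{i,t}-g_{i,t-1}\|^2\Big)^{1/2}.$$
Lemma 1 gives $\mathrm{dev}(\mathbf w_t)\le e_t$, and we have $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$. Each call to $\mathrm{Mix}$ is independent of its input. With $\varsigma_0=e_0=c_0=0$, it follows that
$$\varsigma_t\le\frac{2\varsigma_{t-1}+\tau_t}{10},\qquad e_t\le\frac{e_{t-1}+\varsigma_t}{10},\qquad c_t\le\frac{c_{t-1}+e_t}{10},\qquad \xi_t\le c_{t-1}+e_{t-1}.$$
Delaying by one step a sequence that vanishes at $t=0$ multiplies $\mathcal N$ by at most $\sqrt2$. Therefore
$$\mathcal N(\varsigma)\le\tfrac17\mathcal N(\tau),\qquad \mathcal N(e)\le\tfrac18\mathcal N(\varsigma),\qquad \mathcal N(c)\le\tfrac18\mathcal N(e),\qquad \mathcal N(\xi)\le2\mathcal N(e).$$

It remains to bound $\tau$. Convexity and smoothness on $\mathbb R^m$ give the standard inequality
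$$\frac1n\sum_i\mathbf E\|g_{i,t}-\nabla f_i(\bar y_{t-1})\|^2\le2LD_t .$$
For $t\ge2$, insert $\nabla f_i(\bar y_{t-1})$ between $g_{i,t}$ and $g_{i,t-1}$, and use (12) at step $t-1$. Since $atL\alpha_{t-1}\le\frac14$,
$$\tau_t\le at\sqrt{2LD_t}+\tfrac14(\Delta_{t-1}+\xi_{t-1}).$$
For $t\ge2$ we have $A_{t-1}\ge at^3/4$, so $2La^2t^3\le A_{t-1}$. Also $\mathcal N(\Delta)\le\sqrt{8Q}$. Hence
$$\mathcal N(\tau)\le a\pi+\sqrt Q+\tfrac{\sqrt2}4\big(\sqrt{8Q}+2\mathcal N(e)\big)\le a\pi+2\sqrt Q+\mathcal N(e).$$
Together with $56\,\mathcal N(e)\le\mathcal N(\tau)$, this proves the last bound of the lemma.
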